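\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\ps}{\bm\psi}
\newcommand{\vv}{\bm v}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\dv}{\mathsf{div}\,}
\allowdisplaybreaks

\begin{document}
\title{How Big Must a Time Series Be?\\
A Product Law for Estimating Typical ARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the coefficients of an $\mathtt{ARMA}(p,q)$ model can be
estimated when the model is drawn uniformly from the causal and invertible
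region. The answer is governed by the product $pq$, not by the number $p+q$ of
coefficients. As the orders grow, the asymptotic variance of the first
estimated coefficient, divided by $pq$, converges in law to a positive random
variable built from two Gaussian power series. In a pure \texttt{AR} or
\texttt{MA} model this variance is at most one. From $n$ observations, every
estimator has relative error at least of order $\sqrt{pq/n}$ once $n$ exceeds
$pq$ by a polylogarithmic factor. As $n\to\infty$, maximum likelihood attains
this order up to logarithms of $p+q$.
\end{abstract}

\section{Introduction}

The \emph{autoregressive moving average} (\texttt{ARMA}) model describes a
stationary series through $p$ autoregressive (\texttt{AR}) and $q$ moving
average (\texttt{MA}) coefficients. Long records invite high orders, and high
orders call for fast fitting methods. Eshragh, Livingston, McCarthy McCann and
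Yerbury \cite{Rollage} proposed the \texttt{Rollage} criterion for the long
autoregression in Durbin's method \cite{Durbin}. They tested it on randomly
generated causal and invertible models with orders up to $100$.

Their tables have a puzzling feature. With a million observations, the
\texttt{MA} models are recovered with an average relative error of $1.4\%$ to
$1.8\%$, depending on the criterion. For the \texttt{ARMA} models the range is
$9.7\%$ to $11.1\%$. The latter have on average only twice as many
coefficients, which would account for a factor of about $\sqrt2$. This raises
a question about the models themselves: how many observations does a randomly
chosen $\mathtt{ARMA}(p,q)$ model require, whatever the algorithm?

For a given model, the Fisher information is singular exactly when the model
is redundant \cite{McLeod}, and it can be expressed through resultant and
Bezout matrices \cite{KS}. These facts do not say how large its inverse usually
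is. In system identification, Ninness and Hjalmarsson \cite{NH} used
reproducing kernels to compute the asymptotic variance of an estimated transfer
function, which is additive over the poles involved. At the other extreme,
Tsiamis and Pappas \cite{TP} constructed systems that need exponentially many
observations. Sun, Li and Mo \cite{SLM} proved superpolynomial Cram\'er--Rao
bounds for the poles of systems with many real poles. Those results concern
special families of systems. We know of no earlier result giving the order of
the coefficient error for a typical mixed model.

On the probabilistic side, Jones \cite{Jones} showed how to sample the causal
and invertible region uniformly, and Sinclair and Yattselev \cite{SY} studied
the root statistics of a family of ensembles that includes this one.
Krishnapur \cite{Krish} proved that the Blaschke products attached to truncated
unitary matrices converge to the Gaussian power series of Peres and Vir\'ag
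\cite{PV}. We use a real analogue of that convergence. The new issue is the
interaction of two independent root sets.

The paper makes three contributions.
\begin{enumerate}[label=(\roman*)]
\item We prove that the asymptotic variances of $\hat\phi_1$ and $\hat\theta_1$
have exact order $pq$, and we find their limit law.
\item We prove that the squared relative error of maximum likelihood is
asymptotically of order $pq/n$, up to logarithms. For a pure $\mathtt{AR}(p)$
model it is $O(p/n)$.
\item We prove a finite-sample lower bound of the same order, which holds for
every estimator with probability close to one.
\end{enumerate}

Section~\ref{sec:back} recalls the classical material. Section~\ref{sec:theory}
states the results, Section~\ref{sec:emp} compares them with the tables of
\cite{Rollage}, and Section~\ref{sec:concl} lists what remains open.

\subsubsection*{Notation}
The open unit disc and the unit circle are $\D$ and $\T$. The integral
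$\int_\T$, the inner product and the norms $\|\cdot\|_s$ refer to normalized
arc length, and $d^2z$ is area measure. Vectors are bold, with Euclidean norm
$\|\cdot\|$. For $z,\zeta\in\D$ put $r_z=1-|z|^2$ and
$\rho(z,\zeta)=|z-\zeta|/|1-\bar z\zeta|$. We freely use that $\rho$ is a
metric and that
\[
1-\rho(z,\zeta)^2=\frac{r_zr_\zeta}{|1-\bar z\zeta|^2},\qquad
|1-\bar z\zeta|\ge\max\Big\{\frac{r_z}2,\frac{r_\zeta}2,|z-\zeta|\Big\},\qquad
|r_z-r_\zeta|\le2|z-\zeta|.
\]
The letters $c,C$ denote positive constants, absolute unless stated otherwise,
and $C_j$ may depend on $j$. We write $L=\log(p+q)$. The limit $p,q\to\infty$
means $\min\{p,q\}\to\infty$, with no restriction on $p/q$, and $\Rightarrow$
is convergence in law.

\section{Background}\label{sec:back}

\subsection{Autoregressive Moving Average Models}

Let $\cS_k$ be the set of real polynomials of degree at most $k$ that have
constant term $1$ and no zero in $\overline\D$. We observe $Y_1,\dots,Y_n$ from
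the stationary solution of
\[
Y_t=\phi_1Y_{t-1}+\dots+\phi_pY_{t-p}+W_t+\theta_1W_{t-1}+\dots+\theta_qW_{t-q},
\]
where the $W_t$ are independent standard normal variables. The model is causal
and invertible:
\[
\Phi(z)=1-\sum_{k=1}^p\phi_kz^k\in\cS_p,\qquad
\Theta(z)=1+\sum_{k=1}^q\theta_kz^k\in\cS_q .
\]
Write $\ps=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)^\intercal$. A direction
$\vv\in\mathbb R^{p+q}$ is identified with the pair $(\dot\Phi,\dot\Theta)$ of
derivatives of the two polynomials in that direction. Put
\[
f_{\vv}=\dot\Phi/\Phi,\qquad g_{\vv}=\dot\Theta/\Theta,\qquad
\xi_{\vv}=g_{\vv}-f_{\vv}.
\]

\begin{theorem}[Asymptotic Distribution of the MLE {\cite[Sections 8.8 and 10.8]{BD}}]
\label{thm:mle}
Suppose that $\phi_p\theta_q\ne0$ and that $\Phi,\Theta$ have no common zero.
As $n\to\infty$, the maximum likelihood estimator satisfies
$\sqrt n(\hat\ps-\ps)\Rightarrow N(\bm0,\Sigma)$, where
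$\vv^\intercal\Sigma^{-1}\vv=\|\xi_{\vv}\|_2^2$.
\end{theorem}

For a pure $\mathtt{AR}(p)$ model, the explicit inverse of the autocovariance
matrix \cite{Siddiqui} gives
\begin{equation}\label{eq:pure}
\Sigma(1,1)=1-\phi_p^2,\qquad
\tr\Sigma=p+\sum_{k=1}^p(p-2k)\phi_k^2\le p\,(1+\|\ps\|^2).
\end{equation}
The same formulas hold for a pure $\mathtt{MA}(q)$ model, with $q$ and
$\theta_k$ in place of $p$ and $\phi_k$.

\subsection{Uniformly Distributed Models}

Starting from $\Phi_0=a_0=1$, consider the Levinson recursion
\begin{equation}\label{eq:lev}
\Phi_k=\Phi_{k-1}+\kappa_kza_{k-1},\qquad a_k=za_{k-1}+\kappa_k\Phi_{k-1}.
\end{equation}
Here $a_k(z)=z^k\Phi_k(1/z)$, and the numbers $-\kappa_k$ are partial
autocorrelations.

\begin{theorem}[Uniform Law on $\cS_k$ \cite{BNS,Jones}]\label{thm:jones}
The map $(\kappa_1,\dots,\kappa_k)\mapsto\Phi_k$ is a bijection from $(-1,1)^k$
onto $\cS_k$, with Jacobian
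$\prod_{i\le k}(1+\kappa_i)^{\lfloor i/2\rfloor}(1-\kappa_i)^{\lfloor(i-1)/2\rfloor}$.
\end{theorem}

Under the uniform law the $\kappa_k$ are therefore independent, with beta laws
on $(-1,1)$. Writing $|\cS_k|$ for volume, beta integrals give
\begin{equation}\label{eq:beta}
\Ex\kappa_k=\frac{\mathbf 1\{k\text{ even}\}}{k+1},\qquad
\Ex\kappa_k^2\le\frac1k,\qquad
\sqrt k\,\kappa_k\Rightarrow N(0,1),\qquad
\frac{|\cS_{k-1}|}{|\cS_k|}\le C\sqrt k .
\end{equation}

\section{Theoretical Results}\label{sec:theory}

This section gives a formula for the variances, finds their limit, and turns
it into a bound for all estimators. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Product Law}

\begin{definition}[Typical Model]
A \emph{typical} $\mathtt{ARMA}(p,q)$ model is one whose coefficient vector is
uniformly distributed on $\cS_p\times\cS_q$.
\end{definition}

\begin{definition}[Residue Sequence]
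Let $a(z)=z^p\Phi(1/z)$ and $b(z)=z^q\Theta(1/z)$. Their roots lie in $\D$ and
are denoted by $\alpha$ and $\beta$, respectively. A root of either kind is
denoted by $\gamma$. Define the Blaschke products
\[
A=a/\Phi,\qquad B=b/\Theta,\qquad U=AB=\sum_{k\ge0}U_kz^k .
\]
When the $p+q$ roots are distinct, as they almost surely are, put
$w_\gamma=1/U'(\gamma)$. The \emph{residue sequence} is the real sequence
$m_k=\sum_\beta w_\beta\beta^k$, $k\ge0$.
\end{definition}

The following identity restates the classical information matrix in terms of
roots.

\begin{theorem}[Closed Form for the Leading Variances]\label{thm:closed}
If the roots are distinct, the block of $\Sigma$ belonging to
$(\phi_1,\theta_1)$ is
\[
\Sigma_1=\sum_{k\ge0}
\begin{pmatrix}U_{k+1}-m_k\\ m_k\end{pmatrix}
\begin{pmatrix}U_{k+1}-m_k\\ m_k\end{pmatrix}^{\!\intercal}.
\]
\end{theorem}

\begin{example}
For $p=q=1$ we have $\alpha=\phi_1$, $\beta=-\theta_1$ and
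$w_\beta=(1-\beta^2)(1-\alpha\beta)/(\beta-\alpha)$. Then $\sum m_k^2$ is the
familiar variance $(1-\theta_1^2)(1+\phi_1\theta_1)^2/(\phi_1+\theta_1)^2$.
\end{example}

\begin{theorem}[Product Law]\label{thm:limit}
Let $F$ and $G$ be independent power series on $\D$ whose coefficients are
independent real standard normal variables. Almost surely, the inner sums in
\[
V=\sum_{k\ge0}\Bigg(\sum_{\zeta\in\D:\,G(\zeta)=0}
\frac{\zeta^k}{F(\zeta)G'(\zeta)}\Bigg)^{2}
\]
converge absolutely, and $0<V<\infty$. For a typical model, as $p,q\to\infty$,
\[
\frac1{pq}\,\Sigma_1\ \Rightarrow\ V\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
\end{theorem}

Inside the disc, $A$ and $B$ have sizes $p^{-1/2}$ and $q^{-1/2}$, so the
residues $w_\gamma$ have size $\sqrt{pq}$. This alone proves nothing, because
large residues can cancel. Indeed, the sum of $w_\gamma\gamma^k$ over
\emph{all} roots is $U_{k+1}$, which has modulus at most one. That cancellation
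is why pure models are easy to estimate. The assertion $V>0$ says that it fails
when the sum runs over only one of two independent root sets.

The effect is not caused by a nearly common root. The roots that carry the
limit converge to the zeros of $F$ and $G$, so they stay apart as the orders
grow.

\subsection{Relative Error}

Following \cite{Rollage}, we measure accuracy by $\|\hat\ps-\ps\|/\|\ps\|$.

\begin{definition}[Effective Dimension]
The \emph{effective dimension} of a model is $D=\tr\Sigma/\|\ps\|^2$.
\end{definition}

Thus $D/n$ is the mean squared relative error in the normal approximation of
Theorem~\ref{thm:mle}. By \eqref{eq:pure} and the bound \eqref{eq:ball} below,
a typical pure $\mathtt{AR}(p)$ or $\mathtt{MA}(q)$ model has $D\le Cp$ or
$D\le Cq$ with probability tending to one.

\begin{theorem}[Effective Dimension of a Typical Model]\label{thm:dim}
For every $\varepsilon>0$ there is $c=c(\varepsilon)>0$ such that, for all
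sufficiently large $p$ and $q$,
\[
\Prob\big(c\,pq\le D\le pq\,L^{11}\big)\ge1-\varepsilon .
\]
\end{theorem}

Theorems~\ref{thm:limit} and~\ref{thm:dim} describe the regime in which $n$
tends to infinity first. They leave open whether a biased estimator, such as
one that exploits the distribution of the model, can do better at moderate
$n$. The next theorem rules this out.

\begin{theorem}[Lower Bound for All Estimators]\label{thm:lower}
For every $\varepsilon>0$ there is $c=c(\varepsilon)>0$ with the following
property. For all sufficiently large $p$ and $q$, every $n\ge1$ and every
estimator $\hat\ps=\hat\ps(Y_1,\dots,Y_n)$,
\[
\Prob\left(\frac{\|\hat\ps-\ps\|}{\|\ps\|}\le
c\,\min\Big\{\sqrt{\frac{pq}{n}},\ L^{-11}\Big\}\right)\le\varepsilon .
\]
The probability is over both the typical model and the data. The same bound
holds with the relative error replaced by $|\hat\phi_1-\phi_1|$ or by
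$|\hat\theta_1-\theta_1|$.
\end{theorem}

The estimator is allowed to know $p$, $q$ and the noise variance. In
particular, the theorem covers Durbin's method with any rule for the long
autoregression, including \texttt{Rollage}, BIC and GIC. We have not tried to
minimize the exponent $11$.

\section{Empirical Results}\label{sec:emp}

We report no new simulations. Table~\ref{tab:ratio} is computed from Tables~4
and~6 of \cite{Rollage}, in which $p,q\in\{5,10,\dots,100\}$.

\begin{table}[h]\centering
\begin{tabular}{lccc}\toprule
 & $n=10^4$ & $n=10^5$ & $n=10^6$\\\midrule
\texttt{Rollage} & 2.6 & 4.4 & 6.2\\
BIC & 2.6 & 4.6 & 6.5\\
GIC & 2.7 & 4.7 & 6.9\\\bottomrule
\end{tabular}
\caption{Average relative error for the \texttt{ARMA} models divided by that
for the \texttt{MA} models.}\label{tab:ratio}
\end{table}

On this grid, the mean of $\sqrt{p+q}$ is less than $1.5$ times the mean of
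$\sqrt q$. The mean of $\sqrt{pq}$ is $6.9$ times the mean of $\sqrt q$. The
large-sample gap is thus of the size that a product law suggests.

This comparison is only indicative. The sampling law of the coefficients is not
specified in \cite{Rollage}, and the ratios have not levelled off. Our theorems
also do not give the constants for Durbin's method, or numerically useful
bounds at these orders.

\section{Conclusion}\label{sec:concl}

For the estimation of its coefficients, a typical $\mathtt{ARMA}(p,q)$ model
behaves like a model with about $pq$ parameters. No choice of fitting algorithm
avoids this cost.

Two questions are not settled here. The first is whether the logarithms in
Theorems~\ref{thm:dim} and~\ref{thm:lower} can be removed. The second concerns
our upper bounds, which rest on Theorem~\ref{thm:mle} and so let $n\to\infty$
first. We have not shown that some estimator already attains the rate
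$\sqrt{pq/n}$ when $n$ is only slightly larger than $pq$.

\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

Exchanging $\Phi$ and $\Theta$ preserves the information form and the Euclidean
norm, and it replaces the spectral density by its reciprocal. In the proof of
Theorem~\ref{thm:lower}, the data enter only through a two-sided bound on a
ratio of spectral densities, which reciprocals preserve. We may therefore
assume throughout that $q\le p$.

\subsection{Proof of Theorem~\ref{thm:closed}}

We first write $\Sigma$ as a sum of rank-one matrices. The argument uses
standard facts about the space $H^2\ominus UH^2$, in the spirit of \cite{NH}.

Let $\Omega$ be the open set of models in which $a$ and $b$ have no common
root. We have
\begin{equation}\label{eq:recip}
\xi_{\vv}(1/z)=\dot b(z)/b(z)-\dot a(z)/a(z),\qquad
\deg\dot a<p,\quad\deg\dot b<q.
\end{equation}
Hence $\vv\mapsto\xi_{\vv}$ is injective exactly on $\Omega$. There it is a
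bijection onto the $(p+q)$-dimensional space
\[
\mathcal K=\{N/(\Phi\Theta):\ N\in\mathbb R[z],\ \deg N\le p+q,\ N(0)=0\}.
\]
For $j\ge0$ put
\[
e_j=\sum_{k\ge1}U_{j+k}z^k=z^{-j}\Big(U-\sum_{k\le j}U_kz^k\Big),
\qquad\text{so that}\quad\|e_j\|_\infty\le j+2 .
\]
Since $e_0=U-U_0$ and $e_{j+1}=e_j/z-U_{j+1}$, every $e_j$ lies in
$\mathcal K$. Let $\vv_j$ be the direction with $\xi_{\vv_j}=e_j$. It depends
smoothly on $\ps\in\Omega$. Write $f_j=f_{\vv_j}$ and $g_j=g_{\vv_j}$.

\begin{lemma}[Expansion of $\Sigma$]\label{lem:frame}
On $\Omega$ we have $\Sigma=\sum_{j\ge0}\vv_j\vv_j^\intercal$, and
$\sum_j|e_j|^2=|A'|+|B'|$ on $\T$. If the roots are distinct, then for every
$\vv$
\begin{equation}\label{eq:pf}
f_{\vv}=-\sum_\alpha\frac{x_\alpha z}{1-\alpha z},\qquad
g_{\vv}=\sum_\beta\frac{x_\beta z}{1-\beta z},\qquad
|x_\gamma|\le|w_\gamma|\,\|\xi_{\vv}\|_\infty .
\end{equation}
For $\vv=\vv_j$ the coefficients are $x_\gamma=w_\gamma\gamma^j$.
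\end{lemma}

\begin{proof}
For $\xi=N/(\Phi\Theta)\in\mathcal K$, the function
\[
\tilde\xi(z)=U(z)\xi(1/z)=z^{p+q}N(1/z)/(\Phi(z)\Theta(z))
\]
is analytic on $\overline\D$ and has modulus $|\xi|$ on $\T$. Its $j$th Taylor
coefficient is $\langle\xi,e_j\rangle$. Hence
$\sum_j\langle\xi,e_j\rangle^2=\|\xi\|_2^2$. In other words,
$\sum_j(\vv^\intercal\Sigma^{-1}\vv_j)^2=\vv^\intercal\Sigma^{-1}\vv$ for all
$\vv$, which is the first claim.

Next, $\sum_je_j(z)\zeta^j=z(U(z)-U(\zeta))/(z-\zeta)$. For $z\in\T$ this is a
unimodular multiple of the reproducing kernel
$(1-\overline{U(z)}U(\zeta))/(1-\bar z\zeta)$. The squared norm of that kernel
is $|U'(z)|=|A'(z)|+|B'(z)|$.

Finally, \eqref{eq:recip} equals $\tilde\xi_{\vv}/U$, with residue
$x_\gamma=w_\gamma\tilde\xi_{\vv}(\gamma)$ at $\gamma$. Partial fractions and
the maximum principle give \eqref{eq:pf}. Since
$\tilde e_j=z^j-U\sum_{k\le j}U_kz^{j-k}$, we have
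$\tilde e_j(\gamma)=\gamma^j$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:closed}}
By Lemma~\ref{lem:frame},
\begin{equation}\label{eq:gj}
g_j=\sum_{k\ge0}m_{j+k}z^{k+1},\qquad f_j=g_j-e_j .
\end{equation}
The $\theta_1$ coordinate of $\vv_j$ is $g_j'(0)=m_j$, and its $\phi_1$
coordinate is $-f_j'(0)=U_{j+1}-m_j$. Now use
$\Sigma=\sum\vv_j\vv_j^\intercal$.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Lemmas~\ref{lem:mom} and~\ref{lem:int} lead to Proposition~\ref{pro:S1}, which
controls the roots near $\T$. Lemma~\ref{lem:gaf} handles the remaining roots.
Put $h_k(z)=\min\{k,1/r_z\}$.

\begin{lemma}[Moments]\label{lem:mom}
Let $\Phi_k$ be uniform on $\cS_k$, where $k\ge0$. Let $z\in\D$ and
$h=h_{k+1}(z)$. Then
\[
\Ex|\Phi_k(z)|^2\le\frac{Ch}{|1-z^2|},\qquad
\Ex|a_k(z)|^2\le\frac{Ch^2}{(k+1)|1-z^2|}.
\]
If $z$ is real, then also $\Ex\Phi_k(z)\le C\sqrt h$ and
$\Ex|a_k(z)|\le Ch/\sqrt{k+1}$.
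\end{lemma}

\begin{proof}
Write $r=r_z$, and let $\Ex_i$ denote conditioning on $\kappa_1,\dots,\kappa_i$.
Since $|a_k|\le|\Phi_k|$ on $\overline\D$, \eqref{eq:lev} and \eqref{eq:beta}
give
\begin{equation}\label{eq:step}
\Ex_{k-1}|\Phi_k|^2\le\Big(1+\frac3k\Big)|\Phi_{k-1}|^2,\qquad
\Ex_{k-1}|a_k|^2\le(1-r)|a_{k-1}|^2+\frac3k|\Phi_{k-1}|^2 .
\end{equation}
Iterating from $i=\lfloor k/2\rfloor$ yields
\begin{equation}\label{eq:half}
\Ex_i|a_k|^2\le\Big((1-r)^{k/2}+\frac{Ch}{k+1}\Big)|\Phi_i|^2
\le\frac{Ch}{k+1}|\Phi_i|^2 .
\end{equation}
So each bound for $a_k$ follows from the corresponding bound for $\Phi_i$. In
the real case we use the conditional Jensen inequality and $\Phi_i(z)>0$.

Put $P_k=\Ex|\Phi_k|^2$ and $\tau_k=\Ex[a_k\overline{\Phi_k}]/P_k$, so that
$|\tau_k|\le1$. The recursion gives
\begin{equation}\label{eq:P}
P_k=P_{k-1}\big(1+2\,\Ex\kappa_k\,\mathrm{Re}(z\tau_{k-1})\big)
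+|z|^2\,\Ex\kappa_k^2\;\Ex|a_{k-1}|^2
\end{equation}
and $\tau_kP_k=z\tau_{k-1}P_{k-1}+O(P_{k-1}/k)$. Hence
$\tau_k=z\tau_{k-1}+O(1/k)$, and
\[
\log P_k\le\log(k+1)+C+2\,\mathrm{Re}\sum_{2\le i\le k,\ i\text{ even}}
\frac{z\tau_{i-1}}{i+1}.
\]
The indices $i\le1/|1-z^2|$ contribute at most $\log(1/|1-z^2|)+C$ to the last
term. For the other indices, use
$(1-z^2)\tau_{i-1}=\tau_{i-1}-\tau_{i+1}+O(1/i)$. Summation by parts shows that
they contribute $O(1)$. Thus $P_k\le C(k+1)/|1-z^2|$.

Let $P_k^*=\max_{i\le k}P_i$. For $k>1/r$, \eqref{eq:P} and \eqref{eq:half} give
\[
P_k\le P_{k-1}+\frac3k\big(P_{k-1}\Ex|a_{k-1}|^2\big)^{1/2}
\le P^*_{k-1}\big(1+Ck^{-3/2}r^{-1/2}\big).
\]
The product of these factors over $k>1/r$ is bounded. This proves the bound on
$P_k$.

For real $z$ we have $\Ex\Phi_k\le\Ex\Phi_{k-1}+\Ex\kappa_k\,\Ex|a_{k-1}|$.
Using $|a_{k-1}|\le\Phi_{k-1}$ gives $\Ex\Phi_k\le C\sqrt{k+1}$. For $k>1/r$,
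using \eqref{eq:half} instead gives the same bounded product as before.
\end{proof}

For a root $\alpha$ of $a$ put
\[
u_\alpha=\frac1{r_\alpha|A'(\alpha)|}
=\prod_{\alpha'\ne\alpha}\rho(\alpha,\alpha')^{-1}\ge1 .
\]
Define $u_\beta$ from $B$ in the same way, so that
$|w_\beta|=r_\beta u_\beta/|A(\beta)|$. For $z=x+iy$, let
$\sigma_z=\rho(z,\bar z)=2|y|/|1-z^2|$, and note that $|1-z^2|^2=r_z^2+4y^2$.

\begin{lemma}[Weighted Root Intensities]\label{lem:int}
Let $\mu_s=\Ex\sum_{\alpha\notin\mathbb R}u_\alpha^s\delta_\alpha$ and
$\nu_s=\Ex\sum_{\alpha\in\mathbb R}u_\alpha^s\delta_\alpha$. For $p\ge2$, with
$h=h_p$,
\[
\mu_s\le C(p/h)^{s/2}\sigma^{1-s}h^2\,d^2z\quad(s=0,1,2),\qquad
\nu_s\le C(p/h)^{s/2}h\,dx\quad(s=0,1).
\]
The same bounds hold for the roots of $b$, with $q$ in place of $p$.
\end{lemma}

\begin{proof}
The map $(x,a_{p-1})\mapsto(\,\cdot-x)a_{p-1}$ has Jacobian $|a_{p-1}(x)|$, and
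the new root has $u_x=\Phi_{p-1}(x)/|a_{p-1}(x)|$. Likewise, the map
$(z,a_{p-2})\mapsto(\,\cdot-z)(\,\cdot-\bar z)a_{p-2}$ has Jacobian
$4|y||a_{p-2}(z)|^2$, and $u_z=|\Phi_{p-2}(z)|/(\sigma_z|a_{p-2}(z)|)$. By the
area formula, the densities of $\nu_s$ and $\mu_s$ are
\[
\frac{|\cS_{p-1}|}{|\cS_p|}\,\Ex\big[|a_{p-1}|^{1-s}\Phi_{p-1}^s\big]
\quad\text{and}\quad
\frac{|\cS_{p-2}|}{|\cS_p|}\,2|1-z^2|\,\sigma^{1-s}\,
\Ex\big[|a_{p-2}|^{2-s}|\Phi_{p-2}|^s\big].
\]
Apply \eqref{eq:beta}, Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality.
\end{proof}

We record some consequences. Let $\mathcal W=\{z\in\D:|\mathrm{Im}\,z|<r_z\}$.
It meets the circle $\{r_z=r\}$ in arcs of total angle $O(r)$. Integrating the
bounds of Lemma~\ref{lem:int} therefore gives
\begin{equation}\label{eq:mass}
\Ex\sum_\alpha u_\alpha\le Cp,\qquad
\int_{\mathcal W}h_p^2\,d^2z\le CL,\qquad
\Ex\,\#\{\alpha\in\mathcal W\}\le CL,\qquad
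\Ex\sum_{\alpha\in\mathcal W}r_\alpha\le C,
\end{equation}
and likewise for $b$. For $\delta\le1/4$ we also have
\begin{equation}\label{eq:near}
\nu_0\{x:|x-z|<\delta r_z\}\le C\delta\,\mathbf 1\{z\in\mathcal W\}.
\end{equation}
Finally, the Poisson integral of the unimodular function $1/A$ is
\[
\frac1{2\pi i}\oint_\T\frac{r_z\,d\zeta}{(\zeta-z)(1-\bar z\zeta)A(\zeta)} .
\]
Evaluating it by residues shows that
\begin{equation}\label{eq:ML}
\frac1{|A(z)|}\le1+\sum_\alpha u_\alpha K(\alpha,z),\qquad
K(\alpha,z)=\frac{r_\alpha r_z}{|z-\alpha||1-\bar z\alpha|}.
\end{equation}

\begin{proposition}[First Residue Sum]\label{pro:S1}
Let $S_1=\sum_\beta|w_\beta|r_\beta^{-3/4}$. The variables $S_1/\sqrt{pq}$,
$2\le q\le p$, are tight.
\end{proposition}

\begin{proof}
By \eqref{eq:ML},
\[
S_1\le\sum_\beta u_\beta
+\sum_{\alpha,\beta}r_\beta^{1/4}u_\alpha u_\beta K(\alpha,\beta).
\]
The first sum has mean at most $Cq\le C\sqrt{pq}$. Fix $\delta\le1/4$, and
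remove from the double sum the pairs with $\alpha$ real and
$|\alpha-\beta|<\delta r_\beta^2$. By independence, \eqref{eq:near} and
\eqref{eq:mass}, such a pair exists with probability at most $C\delta$.

The integral of $r_\alpha^{-1/2}$ over $\{\alpha\in\D:|\alpha-z|<R\}$ is at most
$CR^2(r_z+R)^{-1/2}$. Summing over dyadic $R$ gives
\[
\int K(\alpha,z)\,\mu_1(d\alpha)
\le C\sqrt p\,r_z\int_\D\frac{r_\alpha^{-1/2}\,d^2\alpha}{|z-\alpha|(r_z+|z-\alpha|)}
\le C\sqrt{p\,r_z}.
\]
For real roots, integrating over $|x-z|\ge\delta r_z^2$,
\[
\int K(x,z)\,\nu_1(dx)
\le C\sqrt p\,r_z\int\frac{dx}{|z-x|(r_z+|z-x|)^{1/2}}
\le C\sqrt{p\,r_z}\,\log\frac2{\delta r_z}.
\]
The measure $\Ex\sum u_\beta\delta_\beta$ is at most
$C\sqrt q\,(r^{-3/2}d^2z+r^{-1/2}dx)$, and $r^{-3/4}\log(2/r)$ is integrable on
$(0,1)$. So the remaining double sum has mean at most
$C\sqrt{pq}\log(2/\delta)$. Markov's inequality finishes the proof.
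\end{proof}

The next lemma is the real analogue of \cite[Theorem~5]{Krish}.

\begin{lemma}[Gaussian Limit]\label{lem:gaf}
For $t<1$ we have $\Ex\sup_{|z|\le t}|A|^2\le C_t/p$. As $p\to\infty$,
$\sqrt p\,A\Rightarrow F$ in the topology of locally uniform convergence on
$\D$.
\end{lemma}

\begin{proof}
The functions $A_k=a_k/\Phi_k$ satisfy
$A_k=(zA_{k-1}+\kappa_k)/(1+\kappa_kzA_{k-1})$. The triangle inequality for
$\rho$ gives $|A_k|\le t|A_{k-1}|+|\kappa_k|$ on $|z|\le t$. Iterating and
using Minkowski's inequality proves the first claim.

Moreover, $|A_k-zA_{k-1}-\kappa_k|\le|\kappa_k||A_{k-1}|$. Hence
\[
\Ex\sup_{|z|\le t}\Big|A_p-\sum_{j<p}\kappa_{p-j}z^j\Big|\le C_t/p .
\]
The variables $\sqrt p\,\kappa_{p-j}$ are independent, and each is
asymptotically standard normal for fixed $j$. Their absolute means are at most
$\sqrt{j+1}$, which controls the tail of the series uniformly in $p$.
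\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:limit}}

\emph{Step 1: the zeros of $G$.} The constant term of $G$ has a density and is
independent of $(F,G')$. Almost surely, therefore, $G$ vanishes at none of the
countably many zeros of $FG'$. Put $\omega_\zeta=1/(F(\zeta)G'(\zeta))$ for
each zero $\zeta$ of $G$.

Almost surely, $G$ has a zero. Indeed, the real or the imaginary part of
$\sqrt{r_z}\,G(z)$ is a normal variable of variance at least $1/2$. So the
negative part of $\log|\sqrt{r_z}\,G(z)|$ has bounded mean. The circular means
of $\log|G|$ thus tend to infinity in probability, whereas they are constant
when $G$ has no zero.

\emph{Step 2: convergence.} Along any sequence $p,q\to\infty$, use
Lemma~\ref{lem:gaf} and Skorokhod's theorem to arrange that
$(\sqrt pA,\sqrt qB)\to(F,G)$ almost surely. By Hurwitz's theorem, on compact
subsets of $\D$ the roots $\beta$ converge to the zeros $\zeta$, and
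$w_\beta/\sqrt{pq}\to\omega_\zeta$. Fatou's lemma and
Proposition~\ref{pro:S1} give
\[
S_\infty=\sum_\zeta|\omega_\zeta|r_\zeta^{-3/4}<\infty\quad\text{almost surely.}
\]
Put $M_k=\sum_\zeta\omega_\zeta\zeta^k$. The sequence $(\beta^k)_{k\ge0}$ has
$\ell_2$ norm $r_\beta^{-1/2}$. So the roots with $r_\beta<\delta$ contribute at
most $\delta^{1/4}S_1$ to the norm of $(m_k)$, and likewise in the limit. It
follows that $V=\sum M_k^2<\infty$ and
\begin{equation}\label{eq:conv}
(m_k)_{k\ge0}/\sqrt{pq}\ \Rightarrow\ (M_k)_{k\ge0}\quad\text{in }\ell_2 .
\end{equation}
Since $\sum U_k^2=1$, Theorem~\ref{thm:closed} now gives the stated limit.

\emph{Step 3: $V>0$.} This step was suggested by Hedenmalm's construction
\cite{Hedenmalm} of two zero sets whose invariant subspaces in the Bergman space
are at a positive angle. The argument below does not use that result.

Suppose that every $M_k$ vanishes. Then
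$\sum_\zeta\omega_\zeta\bar z/(1-\bar z\zeta)=0$ for $z\in\D$. Subtracting this
sum shows that the meromorphic function $R(z)=\sum_\zeta\omega_\zeta/(z-\zeta)$
satisfies
\[
R(z)=\sum_\zeta\frac{\omega_\zeta\,r_z}{(z-\zeta)(1-\bar z\zeta)},\qquad
|R(z)|\le Cr_z\sum_\zeta|\omega_\zeta|r_\zeta^{-3/4}|z-\zeta|^{-5/4}.
\]
Let $\mathrm{av}_\delta$ denote the area average over $\{\delta<r_z<2\delta\}$.
Uniformly in $\zeta$, we have
$\mathrm{av}_\delta|z-\zeta|^{-5/4}\le C\delta^{-1/4}$. Hence
$\mathrm{av}_\delta|R|\le C\delta^{3/4}S_\infty$.

On the other hand, $\Ex\,\mathrm{av}_\delta|G|\le\delta^{-1/2}$. So
$\delta^{3/4}\mathrm{av}_\delta|G|\to0$ almost surely along $\delta=2^{-i}$.
By the Cauchy--Schwarz inequality, $\mathrm{av}_\delta|GR|^{1/2}\to0$ along this
sequence.

The function $GR$ is analytic in $\D$, so the circular means of $|GR|^{1/2}$ are
nondecreasing in the radius. Hence $GR\equiv0$. But at a zero $\zeta$ of $G$ it
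takes the value $1/F(\zeta)\ne0$. Thus $V=0$ has probability zero.\qed

\subsection{Proof of Theorem~\ref{thm:dim}}

We quote a form of Carleson's embedding theorem and then bound a second residue
sum.

\begin{theorem}[Carleson Embedding \cite{Nikolski,PTW}]\label{thm:carl}
Let $Z\subset\D$ be finite. If $\sum_{\zeta\in Z}(1-\rho(z,\zeta)^2)\le\Lambda$
for every $z\in Z$, then
$\sum_{\zeta\in Z}r_\zeta|\varphi(\zeta)|^2\le C\Lambda\|\varphi\|_2^2$ for
every $\varphi$ in the Hardy space $H^2$.
\end{theorem}

Put
\[
S_2=\sum_\beta\frac{|w_\beta|^2}{r_\beta^3},\qquad
E(\ps)=\big\|\log|\Phi|\big\|_\infty+\big\|\log|\Theta|\big\|_\infty,\qquad
[\ps]^2=\|\Phi\|_2^2+\|\Theta\|_2^2=2+\|\ps\|^2 .
\]

\begin{proposition}[Second Residue Sum]\label{pro:S2}
With probability tending to one, $S_2\le pqL^9$, $E(\ps)\le L^2$,
$[\ps]\le C\|\ps\|$, and
\begin{equation}\label{eq:embed}
\sum_\gamma r_\gamma|\varphi(\gamma)|^2\le CL\|\varphi\|_2^2
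\quad\text{for all }\varphi\in H^2 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:int}, \eqref{eq:mass}, \eqref{eq:near} and Markov's
inequality, the following hold outside an event of probability $O(1/L)$.
\begin{enumerate}[label=(\alph*)]
\item Every root has $r_\gamma\ge p^{-3}$ and $u_\gamma\le p^2$.
\item Every nonreal root has $\sigma_\gamma\ge L^{-2}$. Here we use
$\{\sigma<1/2\}\subset\mathcal W$.
\item Real roots have $u_\alpha\le L^2(p/h_p(\alpha))^{1/2}$ and
$u_\beta\le L^2(q/h_q(\beta))^{1/2}$. Here we use $\int h_p\,dx\le CL$.
\item For all $\alpha$ and $\beta$, the distance $|\alpha-\beta|$ is at least
$p^{-3}$ if $\alpha$ is nonreal, and at least $L^{-2}r_\beta$ if $\alpha$ is
real.
\end{enumerate}

Since $1-\rho^2\le-2\log\rho$, we have
$\sum_{\alpha'}(1-\rho(\alpha,\alpha')^2)\le1+2\log u_\alpha\le CL$, and
likewise for $b$. Applying Theorem~\ref{thm:carl} to each root set gives
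\eqref{eq:embed}. Taking $\varphi(\zeta)=\sqrt{r_z}/(1-\bar z\zeta)$ shows that
$\sum_\alpha(1-\rho(z,\alpha)^2)\le CL$ for every $z\in\D$. The Cauchy--Schwarz
inequality in \eqref{eq:ML} therefore gives
\begin{equation}\label{eq:S2}
S_2=\sum_\beta\frac{u_\beta^2}{r_\beta|A(\beta)|^2}
\le2\sum_\beta\frac{u_\beta^2}{r_\beta}
+CL\sum_\beta u_\beta^2\sum_\alpha\frac{r_\alpha u_\alpha^2}{|\alpha-\beta|^2}.
\end{equation}

Keep in these sums only the roots and pairs that satisfy (a)--(d). For the
retained roots, Lemma~\ref{lem:int} gives
\[
\Ex\sum u_\alpha^2\delta_\alpha\le CL^2p\,(h_p\,d^2z+dx),\qquad
\Ex\sum u_\beta^2\delta_\beta\le CL^2q\,(h_q\,d^2z+dx).
\]
So the first sum on the right of \eqref{eq:S2} has mean at most $CL^3q^2$. For
fixed $\beta$, the inner sum over $\alpha$ has mean at most
\[
CL^2p\left(\int_{|z-\beta|\ge p^{-3}}\frac{d^2z}{|z-\beta|^2}
+\int_{|x-\beta|\ge L^{-2}r_\beta}\frac{r_\beta+2|x-\beta|}{|x-\beta|^2}\,dx\right)
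\le CL^4p ,
\]
where the integrals are over subsets of $\D$ and $(-1,1)$. Also
$\Ex\sum u_\beta^2\le CL^3q$. By independence, the retained right side of
\eqref{eq:S2} has mean at most $CL^8pq$. This proves the bound on $S_2$.

By \eqref{eq:step}, $\Ex\|\Phi\|_2^2\le Cp^3$, and
$\|\Phi\|_\infty^2\le(p+1)\|\Phi\|_2^2$. The variance of the autoregression is
$\|1/\Phi\|_2^2=\prod_{k\le p}(1-\kappa_k^2)^{-1}$, whose logarithm has mean
$O(L)$ by Theorem~\ref{thm:jones}. Under (a), $\log|\Phi|$ is $2p^4$-Lipschitz
on $\T$, so $\|1/\Phi\|_\infty\le Cp^2\|1/\Phi\|_2$. The same estimates hold for
$\Theta$, and the bound on $E$ follows from Markov's inequality.

Finally, \eqref{eq:beta} gives $|\cS_p|\ge(c/\sqrt p)^p$. Comparing this with
the volume of a ball gives
\begin{equation}\label{eq:ball}
\Prob(\phi_1^2+\dots+\phi_p^2\le\delta^2)\le(C\delta)^p .
\end{equation}
A small fixed $\delta$ now yields $[\ps]\le C\|\ps\|$.
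\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:dim}}

\emph{Upper bound.} Work on the event of Proposition~\ref{pro:S2}. By duality,
\eqref{eq:embed} implies
\[
\sum_{j\ge0}\Big|\sum_\beta y_\beta\beta^j\Big|^2
\le CL\sum_\beta|y_\beta|^2/r_\beta
\]
for all complex $y_\beta$. Taking $y_\beta=w_\beta z/(1-\beta z)$ gives
$\sum_j|g_j|^2\le CLS_2$ on $\T$.

Since $|w_\beta|\ge r_\beta$, we have $|B'|\le4\sum r_\beta^{-1}\le4S_2$ on
$\T$. Also $|A'|=p-2\,\mathrm{Re}(z\Phi'/\Phi)$ on $\T$, so
$\int_\T|\Phi|^2|A'|=p\|\Phi\|_2^2-2\sum k\phi_k^2\le p\|\Phi\|_2^2$.
Lemma~\ref{lem:frame} and $f_j=g_j-e_j$ now give
\[
\tr\Sigma=\sum_j\int_\T\big(|\Phi f_j|^2+|\Theta g_j|^2\big)
\le C(LS_2+p)[\ps]^2\le CL^{10}pq\,\|\ps\|^2 .
\]

\emph{Lower bound.} By \eqref{eq:gj}, as pairs of polynomials,
\[
\vv_j/z-\vv_{j+1}=\big((m_j-U_{j+1})\Phi,\ m_j\Theta\big).
\]
Hence $\|\vv_j\|+\|\vv_{j+1}\|\ge(|m_j|-1)[\ps]$. By \eqref{eq:conv} and $V>0$,
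there are $J$ and $\delta_0>0$, depending only on $\varepsilon$, such that for
large $p,q$
\begin{equation}\label{eq:large}
\Prob\Big(\max_{j<J}|m_j|\ge3\delta_0\sqrt{pq}\Big)\ge1-\frac\varepsilon2,
\quad\text{and so}\quad
\Prob\Big(\max_{j\le J}\|\vv_j\|\ge\delta_0\sqrt{pq}\,[\ps]\Big)
\ge1-\frac\varepsilon2 .
\end{equation}
Since $\tr\Sigma=\sum\|\vv_j\|^2$, we may take $c=\delta_0^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We move the model along the vector field $\vv_j$. In time $t$ the coefficients
change by a relative amount of order $t\sqrt{pq}$, while the log spectral
density changes by only $O(t)$. As in van Trees arguments \cite{GL}, we must
also control the change in the prior. Define
\[
Q(\ps)=\sup_{\vv\ne\bm0}\frac{\|g_{\vv}'\|_1}{\|\xi_{\vv}\|_\infty},
\qquad\ps\in\Omega .
\]
We use repeatedly that $\|g\|_\infty\le\pi\|g'\|_1$ when $g$ is analytic on
$\overline\D$ and $g(0)=0$.

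\begin{lemma}[Divergence]\label{lem:div}
On $\Omega$, $|\dv\vv_j-pU_j|\le C_j(1+Q)(1+E)$.
\end{lemma}

\begin{proof}
By continuity we may assume that the roots are distinct and nonzero. They are
then local coordinates on the complexified coefficient space. In these
coordinates the volume form is the product of the Vandermonde determinants of
the $\alpha$ and of the $\beta$. By \eqref{eq:pf}, the field is
$\dot\alpha=x_\alpha$, $\dot\beta=-x_\beta$, where
\[
x_\gamma=\gamma^j\,
\frac{\prod_{\gamma'}(1-\gamma\gamma')}{\prod_{\gamma'\ne\gamma}(\gamma-\gamma')}.
\]
With $\lambda=j/z+(\Phi\Theta)'/(\Phi\Theta)$, we have
\[
\frac{\partial\log x_\gamma}{\partial\gamma}
=\lambda(\gamma)-\frac\gamma{1-\gamma^2}
-\sum_{\gamma'\ne\gamma}\frac1{\gamma-\gamma'} .
\]
The Vandermonde factors cancel the terms in which $\gamma$ and $\gamma'$ are of
the same kind. By \eqref{eq:pf}, the terms $\gamma/(1-\gamma^2)$ sum to values
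of $f_j$ and $g_j$ at $\pm1$. Thus
\[
\dv\vv_j=\sum_\alpha x_\alpha\Big(\lambda-\frac{b'}b\Big)(\alpha)
+\sum_\beta x_\beta\frac{a'}a(\beta)
-\sum_\beta x_\beta\lambda(\beta)+\frac12\sum_{z=\pm1}(f_j+g_j)(z).
\]

Let $X=z^j/U$. The first two sums are the residues in $\D$ of
$X(\lambda-b'/b)=X'+Xa'/a$. Their total is therefore $\int_\T X\,za'/a$. On $\T$
we have $X=z^j\overline U$ and $za'/a=p-\overline{z\Phi'/\Phi}$. So the total is
the $j$th Taylor coefficient of $U\,(p-z\Phi'/\Phi)$. The Taylor coefficients of
$\log\Phi$ are at most $2E$ in modulus, so this differs from $pU_j$ by at most
$C_jE$.

Expanding $\log(\Phi\Theta)$ in powers of $z$ and using \eqref{eq:gj},
\[
\sum_\beta x_\beta\lambda(\beta)=j\,m_{j-1}+2\int_\T zg_j'\log|\Phi\Theta| ,
\]
where the first term is absent for $j=0$. Since $|m_{j-1}|\le\|g_{j-1}'\|_1$,
this is at most $C_jQ(1+E)$ in modulus. The last sum in the divergence is at
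most $C_j(1+Q)$ in modulus.
\end{proof}

\begin{lemma}[Flow]\label{lem:flow}
Let $\ps_0\in\Omega$ and $Q_0\ge\max\{1,Q(\ps_0)\}$. The integral curve $\ps_t$
of $\vv_j$ exists in $\Omega$ for $|t|\le1/(C_jQ_0)$. For these $t$:
\begin{enumerate}[label=(\alph*)]
\item $Q(\ps_t)\le CQ_0$, $E(\ps_t)\le E(\ps_0)+C$ and $[\ps_t]\le2[\ps_0]$.
\item At the base point $\ps_0$, the direction $\vv=\ps_t-\ps_0-t\vv_j(\ps_0)$
has $\|f_{\vv}\|_\infty+\|g_{\vv}\|_\infty\le C_jQ_0^2t^2$.
\item The laws of $(Y_1,\dots,Y_n)$ under $\ps_0$ and $\ps_t$ are within
$(j+2)\sqrt n\,|t|$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
A superscript $t$ will indicate the base point $\ps_t$. While the curve exists,
\[
\Theta^t=\Theta^0e^{\eta},\qquad\Phi^t=\Phi^0e^{\eta-\chi},\qquad
\eta=\int_0^tg_j^s\,ds,\qquad\chi=\int_0^te_j^s\,ds,
\]
and $\|\chi\|_\infty\le(j+2)|t|$. For any fixed direction $\vv$,
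\begin{equation}\label{eq:base}
g^0_{\vv}=e^\eta g^t_{\vv},\qquad
\xi^0_{\vv}=(1-e^{-\chi})g^0_{\vv}+e^{\eta-\chi}\xi^t_{\vv}.
\end{equation}
As long as $\|\eta'\|_1\le1$ and $(j+2)|t|\le1$, it follows that
\[
\|(g^0_{\vv})'\|_1\le Q_0\|\xi^0_{\vv}\|_\infty
\le C(j+2)Q_0|t|\,\|(g^0_{\vv})'\|_1+CQ_0\|\xi^t_{\vv}\|_\infty .
\]
In the stated range of $t$, the first term on the right can be absorbed. This
gives
\begin{equation}\label{eq:Qt}
\|(g^t_{\vv})'\|_1\le C\|(g^0_{\vv})'\|_1\le CQ_0\|\xi^t_{\vv}\|_\infty .
\end{equation}
Consequently $\|\eta'\|_1\le C(j+2)Q_0|t|$, which is below $1/10$ if $C_j$ is
large enough. By continuity, the condition $\|\eta'\|_1\le1$ never fails.

The ratios $\Phi^t/\Phi^0$ and $\Theta^t/\Theta^0$ therefore stay bounded above
and below in modulus on $\overline\D$. Inequality \eqref{eq:Qt} passes to limit
points of the curve, where it forces $\vv\mapsto\xi_{\vv}$ to be injective. So
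the curve stays in a compact subset of $\Omega$ and exists on the whole
interval. This also proves (a).

On $\T$ we have $U^t=U^0\exp(-2i\,\mathrm{Im}(2\eta-\chi))$. Hence
\[
\|e_j^t-e_j^0\|_\infty\le(j+2)\|U^t-U^0\|_\infty\le C_jQ_0|t|.
\]
Applying \eqref{eq:base} to $\vv=\vv_j(\ps_t)$ gives
$\|\xi^0_{\vv}-e_j^0\|_\infty\le C_jQ_0|t|$. By the definition of $Q$, the
direction $\vv_j(\ps_t)-\vv_j(\ps_0)$ therefore has
$\|f^0\|_\infty+\|g^0\|_\infty\le C_jQ_0^2|t|$. Integrating in $t$ proves (b).

The ratio of the two spectral densities is $|e^\chi|^2$. It lies in
$[e^{-\delta},e^\delta]$, where $\delta=2(j+2)|t|\le1$. The eigenvalues of
either covariance matrix relative to the other lie in the same interval. So the
Kullback--Leibler divergence is at most $n\delta^2/2$, and Pinsker's inequality
gives (c).
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

An estimator may ignore observations. After adjusting $c$, it is therefore
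enough to treat $n\ge pqL^{22}$.

Take $J$ and $\delta_0$ from \eqref{eq:large}. For $j\le J$, let $\mathcal G_j$
be the set of models with distinct roots that satisfy the conclusions of
Proposition~\ref{pro:S2} and have $\|\vv_j\|\ge\delta_0\sqrt{pq}\,[\ps]$. The
union of these sets has probability at least $1-\varepsilon/2-o(1)$. On each of
them, \eqref{eq:pf} and \eqref{eq:embed} with $\varphi=1$ give
\[
Q\le\sum_\beta\frac{|w_\beta|}{r_\beta}
\le\Big(S_2\sum_\beta r_\beta\Big)^{1/2}\le Q_0:=CL^5\sqrt{pq}.
\]

Fix $j\le J$, and let $\mathcal T_t$ be the flow of $\vv_j$. For
$|t|\le n^{-1/2}$ we have $Q_0|t|\le CL^{-6}$ and $Q_0^2|t|\le C\sqrt{pq}/L$. So
Lemma~\ref{lem:flow} applies on $\mathcal G_j$ for large $p,q$, and its part (b)
gives
\begin{equation}\label{eq:sep}
\|\mathcal T_t\ps-\ps\|\ge\tfrac12\delta_0|t|\sqrt{pq}\,[\ps],
\qquad\ps\in\mathcal G_j .
\end{equation}

Choose an integer $N\ge8(J+1)/\varepsilon$, and put
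\[
\tau=\frac1{(J+2)N^2\sqrt n},\qquad c=\frac{\delta_0}{7(J+2)N^2}.
\]
Define
\[
s(\ps)=\mathbf 1_{\mathcal G_j}(\ps)\;
\Prob_{\ps}\big(\|\hat\ps-\ps\|\le c\sqrt{pq/n}\,\|\ps\|\big),
\]
and set $s(\mathcal T_t\ps)=0$ when $\mathcal T_t\ps$ is undefined.

For any $\ps$, consider those points $\mathcal T_{i\tau}\ps$, $1\le i\le N$,
that lie in $\mathcal G_j$. Any two of them are joined by the flow in a time
between $\tau$ and $N\tau$. By \eqref{eq:sep} and Lemma~\ref{lem:flow}(a), the
events in the definition of $s$ at these points are disjoint. By
Lemma~\ref{lem:flow}(c), their data laws are within $1/N$ of one another in
total variation. Therefore
\begin{equation}\label{eq:two}
\sum_{i=1}^Ns(\mathcal T_{i\tau}\ps)\le2 .
\end{equation}

Let $\Pi$ be the uniform law on models, and let $0\le t\le n^{-1/2}$. A change
of variables gives
$\int s\circ\mathcal T_t\,d\Pi=\int_{\mathcal G_j}s\,\det\nabla\mathcal T_{-t}\,d\Pi$.
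By Liouville's formula and Lemmas~\ref{lem:div} and~\ref{lem:flow}(a),
\[
\Big|\int s\circ\mathcal T_t\,d\Pi-\int s\,d\Pi\Big|
\le\int_0^t\!\int_{\mathcal T_{-u}\mathcal G_j}|\dv\vv_j|\,d\Pi\,du
\le C_j\,t\,\big(p\,\Ex|U_j|+Q_0L^2\big).
\]
Cauchy's estimate and Lemma~\ref{lem:gaf} give $\Ex|U_j|\le C_jp^{-1/2}$. The
right side is thus at most $C_jL^{-4}$, uniformly in $n$ and in the estimator.

Integrating \eqref{eq:two} now gives $\int s\,d\Pi\le2/N+o(1)$. Summing over
$j\le J$, the probability in the theorem is at most
\[
\frac\varepsilon2+\frac{2(J+1)}N+o(1)\le\varepsilon .
\]

For a single coefficient, define $\mathcal G_j$ by the condition
$|m_j|\ge3\delta_0\sqrt{pq}$ in place of the condition on $\|\vv_j\|$. The
$\theta_1$ and $\phi_1$ coordinates of $\vv_j$ are $m_j$ and $U_{j+1}-m_j$. By
Lemma~\ref{lem:flow}(b), each of these coefficients moves by at least
$\delta_0|t|\sqrt{pq}$ in time $t$. This replaces \eqref{eq:sep}, and the rest
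of the argument is unchanged.\qed

\begin{thebibliography}{99}\small
\bibitem{BNS} O. Barndorff-Nielsen and G. Schou. On the parametrization of
autoregressive models by partial autocorrelations. \emph{J. Multivariate Anal.},
3:408--419, 1973.
\bibitem{BD} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and
Methods}. Springer, 2nd edition, 1991.
\bibitem{Durbin} J. Durbin. The fitting of time-series models. \emph{Rev. Int.
Statist. Inst.}, 28:233--244, 1960.
\bibitem{Rollage} A. Eshragh, G. Livingston, T. McCarthy McCann and L. Yerbury.
Rollage: Efficient rolling average algorithm to estimate ARMA models for big
time series data. arXiv:2103.09175.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{Hedenmalm} H. Hedenmalm. An invariant subspace of the Bergman space
having the codimension two property. \emph{J. Reine Angew. Math.}, 443:1--9,
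1993.
\bibitem{Jones} M. C. Jones. Randomly choosing parameters from the stationarity
and invertibility region of autoregressive-moving average models. \emph{Appl.
Statist.}, 36:134--138, 1987.
\bibitem{KS} A. Klein and P. Spreij. The Bezoutian and Fisher's information
matrix of an ARMA process. arXiv:math/0505224.
\bibitem{Krish} M. Krishnapur. From random matrices to random analytic
functions. \emph{Ann. Probab.}, 37:314--346, 2009.
\bibitem{McLeod} A. I. McLeod. Necessary and sufficient condition for
nonsingular Fisher information matrix in ARMA models. arXiv:1611.01387.
\bibitem{Nikolski} N. K. Nikolski. \emph{Treatise on the Shift Operator},
Lecture VII. Springer, 1986.
\bibitem{NH} B. Ninness and H. Hjalmarsson. Variance error quantifications that
are exact for finite-model order. \emph{IEEE Trans. Automat. Control},
49:1275--1291, 2004.
\bibitem{PV} Y. Peres and B. Vir\'ag. Zeros of the i.i.d.\ Gaussian power
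series: a conformally invariant determinantal process. \emph{Acta Math.},
194:1--35, 2005.
\bibitem{PTW} S. Petermichl, S. Treil and B. D. Wick. Carleson potentials and
the reproducing kernel thesis for embedding theorems. \emph{Illinois J. Math.},
51:1249--1263, 2007.
\bibitem{Siddiqui} M. M. Siddiqui. On the inversion of the sample covariance
matrix in a stationary autoregressive process. \emph{Ann. Math. Statist.},
29:585--588, 1958.
\bibitem{SY} C. D. Sinclair and M. L. Yattselev. Root statistics of random
polynomials with bounded Mahler measure. arXiv:1307.4128.
\bibitem{SLM} S. Sun, J. Li and Y. Mo. Finite sample analysis of MIMO systems
identification. arXiv:2310.11790.
\bibitem{TP} A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn.
In \emph{Proc. 60th IEEE Conference on Decision and Control}, 2021.
\end{thebibliography}
\end{document}
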